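\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sym}{{\ddot\mu}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\LO}{\mathcal{O}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\Mo}{\operatorname{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Limits of symmetrization in the deconvolution\\ of densities by Neumann sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaiser recovers a density from its convolution with a known error distribution by symmetrizing the error and truncating a Neumann series at an index $m$. The symmetrizing factor can be chosen in many ways. We determine how far this freedom helps with convergence in $L^1$. If the characteristic function of the error decays faster than every power, no factor works for all densities. This follows from a general theorem: if a complex measure $\sigma\neq\delta_0$ on the line has bounded convolution powers, then $\log|1-\hat\sigma|$ has bounded mean oscillation. For supersmooth errors and every factor, the largest of the first $m$ Lebesgue constants is at least $(4/\pi^2-o(1))\log\log m$. For decay of order $|t|^{-\beta}$, their upper limit is at least $(4/\pi^2-o(1))\log\beta$, as $\beta\to\infty$. Both bounds are attained to leading order if the error has finite variance and its characteristic function obeys a lower bound of the same type. Finally, an infinitely divisible error admits a factor that works for all densities if and only if it has no Gaussian part and its L\'evy measure has mass $\LO(\log(1/\varepsilon))$ outside $[-\varepsilon,\varepsilon]$.
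\end{abstract}

\section{Introduction}

Let $\chi$ be a probability measure on the real line with an unknown density $f_\chi$, and let $\mu$ be a known error distribution. Deconvolution asks for $f_\chi$, given $\chi\ast\mu$. Kaiser \cite{Kaiser} first convolves with a further probability measure $\eta$, so that $\sym:=\mu\ast\eta$ has a non-negative characteristic function (c.f.) $\Phi_\sym$. He then approximates $f_\chi$ by the deconvolution density
\begin{align}\label{eq:dec}
\dd(\cdot,m):=f_{\chi\ast\sym}\ast\sum_{\ell=0}^m(\delta_0-\sym)^{\ast\ell}\qquad(m\in\N_0).
\end{align}
The underlying iteration goes back to van Cittert \cite{vanCittert}. If $\eta$ is the conjugate (reflection) of $\mu$, it is that of Landweber \cite{Landweber}. Kaiser points out that other factors $\eta$ are possible. By Corollary 6.1 in \cite{Kaiser}, $\dd(\cdot,m)$ converges uniformly to $f_\chi$ if $\Phi_\chi$ is integrable and $\Phi_\sym$ vanishes only on a null set. Theorems 6.5 and 6.7 there give pointwise convergence for some further targets.

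Can these restrictions on the target be removed? The natural mode of convergence for an arbitrary density is that of $L^1(\R)$. It is governed by the Lebesgue constants
\begin{align*}
\Lambda_\sym(m):=\norm{\delta_0-(\delta_0-\sym)^{\ast(m+1)}},
\end{align*}
where the norm is the total variation. For a given regular $\sym$, these can be estimated by classical means. The difficulty lies in the freedom of $\eta$. The function $\Phi_\sym$ need be neither monotone nor differentiable, and its level sets can be highly irregular. All that we can use is $\Phi_\sym\le|\Phi_\mu|$.

We show that this inequality alone is an obstruction. If the Lebesgue constants are bounded, then $\log\Phi_\sym$ has bounded mean oscillation (Theorem \ref{thm:bmo}). The theorem holds for arbitrary non-zero complex measures. Consequently, if $\Phi_\mu$ decays faster than every power, then each symmetrization admits a target with $\sup_m\norm{\dd(\cdot,m)}_1=\infty$. This target can be chosen with integrable c.f., as in Kaiser's corollary. We also find the size of the obstruction for the two standard classes of errors \cite{Fan}. For every symmetrization,
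\begin{align}
\max_{k\le m}\Lambda_\sym(k)&\ge\Big(\frac4{\pi^2}-o(1)\Big)\log\log m,&&\text{if }\Phi_\mu(t)=\LO(e^{-c|t|^\alpha}),\ c,\alpha>0,\label{eq:i1}\\
\limsup_{m\to\infty}\Lambda_\sym(m)&\ge\Big(\frac4{\pi^2}-o(1)\Big)\log\beta,&&\text{if }\Phi_\mu(t)=\LO(|t|^{-\beta}),\label{eq:i2}
\end{align}
as $m\to\infty$ and as $\beta\to\infty$, respectively. The constant $4/\pi^2$ is attained whenever $\mu$ has finite variance and $|\Phi_\mu|$ has, on the whole line, a lower bound of the same type. In particular, no symmetrization of a Gauss distribution is better than mere centering, to leading order. The obstruction belongs to the Neumann sum. Other methods are $L^1$-consistent for all densities as soon as $\Phi_\mu\ne0$ almost everywhere \cite{Devroye}.

The closest earlier work known to us concerns measures with bounded convolution powers. Beurling and Helson \cite{BH} treated two-sided powers. Schreiber \cite{Schreiber} treated positive powers and described the sets on which the transform can have modulus one. Theorem \ref{thm:bmo} instead restricts how fast the transform can approach the value one, on all scales and also at infinity. This matters here, because for a Gauss distribution the value one is never taken by $1-\Phi_\sym$. The bounds (\ref{eq:i1}) and (\ref{eq:i2}) are relatives of Littlewood's conjecture on exponential sums, proved in \cite{Konyagin,MPS}. See \cite{BG} for the problem of the constant $4/\pi^2$ in that setting. We do not use those results and make no claim about exponential sums. Our main tool is classical: we compose an analytic function, whose real part lies in $[0,1]$, with the sine. This device stems from the theory of conjugate functions (Ch.~VII in \cite{Zygmund}, and \cite{SW}) and from Markov's moment problem \cite{KN}. What we add is to apply it at all levels of $\Phi_\sym$ and, for the sharp constant, to combine it with high moments and a square wave.

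After the preliminaries in \S\ref{sec:prel}, we relate convergence to the Lebesgue constants in \S\ref{sec:leb}. The theorem on mean oscillation is proved in \S\ref{sec:bmo}, and the lower bounds in \S\ref{sec:low}. In \S\ref{sec:up} we construct symmetrizations that match them, and we settle the question of convergence for all infinitely divisible errors. Open points are listed in \S\ref{sec:concl}. Two auxiliary computations are deferred to the appendices.

\section{Notation and preliminaries}\label{sec:prel}

We write $\mathcal M(\R)$ and $\mathcal M(\C)$ for the finite signed and complex Borel measures on the line. For such a measure, $\norm\nu:=|\nu|(\R)$ and $\Phi_\nu(t):=\int e^{itx}\nu(dx)$. The norm $\norm{\Phi_\nu}_B:=\norm\nu$ is submultiplicative and invariant under dilation and complex conjugation. For $f\in L^1(\R)$, the transform of $f(x)dx$ is $\mathcal F\{f\}$, and $\Mo_f(k):=\int t^kf(t)dt$, if this exists. Integrals without limits extend over $\R$. The letter $C$ stands for absolute constants.

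A \emph{symmetrization} of a probability measure $\mu$ is a measure $\sym=\mu\ast\eta$, where $\eta$ is a probability measure, such that $\Phi_\sym$ is non-negative and has the same real zeros as $\Phi_\mu$. This is the notion from Lemma 3.1 in \cite{Kaiser}, except that we do not count $\pm\infty$ as possible zeros.

The mean of a locally integrable function $g$ over a bounded interval $I$ is denoted by $g_I$. The function has bounded mean oscillation \cite{JN} if
\begin{align*}
\norm g_*:=\sup_I\frac1{|I|}\int_I|g(t)-g_I|\,dt<\infty.
\end{align*}
For $\Im z>0$, we write $P_z[g]$ for the integral of $g$ with respect to the probability measure $P_z(dt):=\pi^{-1}|z-t|^{-2}\,\Im z\,dt$. A bounded harmonic function on the upper half plane, continuous up to the real axis, is the Poisson integral of its boundary values.

Suppose that $u=\Phi_\kappa$ is real-valued, so that $\kappa(-E)=\overline{\kappa(E)}$ for all Borel sets $E$. Then
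\begin{align}\label{eq:G}
G(z):=\kappa(\{0\})+2\int_{(0,\infty)}e^{izx}\kappa(dx)\qquad(\Im z\ge0)
\end{align}
is continuous, analytic for $\Im z>0$, and bounded by $\norm u_B$. On the real axis, $G=u+i\tilde u$, where $\tilde u$ is called the conjugate function. Thus,
\begin{align}\label{eq:sin}
|\tilde u|\le\norm u_B\qquad\text{and}\qquad\Re\sin(\pi G)=\sin(\pi u)\cosh(\pi\tilde u)\quad\text{on }\R.
\end{align}
If $u\in L^2(\R)$, then $\tilde u$ agrees almost everywhere with the Hilbert transform $Hu(t):=\pi^{-1}\,\mathrm{p.v.}\int u(y)(t-y)^{-1}dy$. Recall that $H$ is an isometry of $L^2(\R)$. Lastly, we need the elementary inequalities
\begin{align}\label{eq:elem}
\pi p(1-p)\le\sin(\pi p)\le4p(1-p)\qquad(0\le p\le1).
\end{align}

\section{Lebesgue constants of the deconvolution density}\label{sec:leb}

Our lower bounds require neither positivity nor symmetry. We therefore define the basic objects for general measures.

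\begin{definition}[Lebesgue constants and consistency]
For $\nu\in\mathcal M(\C)$ and $m\in\N_0$, put
\begin{align*}
\kappa_m:=\delta_0-(\delta_0-\nu)^{\ast(m+1)}\qquad\text{and}\qquad\Lambda_\nu(m):=\norm{\kappa_m}.
\end{align*}
A symmetrization is \emph{$L^1$-consistent} if $\norm{\dd(\cdot,m)-f_\chi}_1\to0$ for every probability density $f_\chi$.
\end{definition}

For $\nu=\sym$, the sum (\ref{eq:dec}) telescopes to $\dd(\cdot,m)=f_\chi\ast\kappa_m$ (Lemma 4.2 in \cite{Kaiser}). The next lemma is a form of the uniform boundedness principle.

\begin{lemma}[consistency and boundedness]\label{lem:cons}
A symmetrization $\sym$ of $\mu$ is $L^1$-consistent if and only if $\Phi_\mu$ has no real zero and $\sup_m\Lambda_\sym(m)<\infty$. If this supremum is infinite, then for every continuous $W:\R\to[1,\infty)$ there is a probability density $f_\chi$ with
\begin{align*}
\int W(t)|\Phi_\chi(t)|\,dt\le1\qquad\text{and}\qquad\sup_m\norm{\dd(\cdot,m)}_1=\infty.
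\end{align*}
\end{lemma}

Hence, no weighted integrability of $\Phi_\chi$ makes up for unbounded Lebesgue constants. Since $\dd(\cdot,m)$ has integral one, the mass of its negative part is then unbounded.

\begin{proof}
We begin with the second assertion. Let $\mathcal D$ be the set of probability densities $f$ with $\int W|\mathcal F\{f\}|\le1$. It is convex, and closed in $L^1(\R)$ by Fatou's lemma. We claim that
\begin{align}\label{eq:sup}
\sup_{f\in\mathcal D}\norm{f\ast\kappa}_1=\norm\kappa\qquad(\kappa\in\mathcal M(\C)).
\end{align}
Choose a Fej\'er density $g$ for which $\norm{g\ast\kappa}_1$ is close to $\norm\kappa$, and put $f:=n^{-1}\sum_{j=1}^ng(\cdot-jD)$. As $D\to\infty$, we have $\norm{f\ast\kappa}_1\to\norm{g\ast\kappa}_1$ and $\norm f_2\to n^{-1/2}\norm g_2$. The transform of $f$ vanishes outside the compact support of $\mathcal F\{g\}$. By the Cauchy--Schwarz inequality, $f\in\mathcal D$ if first $n$ and then $D$ is chosen large. This proves (\ref{eq:sup}).

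Suppose that $\sup_m\norm{f\ast\kappa_m}_1$ is finite for each $f\in\mathcal D$. By Baire's theorem, it is at most some $K$ on a neighbourhood in $\mathcal D$ of some $f_0$. For a small $\varepsilon>0$, this neighbourhood contains $(1-\varepsilon)f_0+\varepsilon f$ for all $f\in\mathcal D$. So (\ref{eq:sup}) yields $\norm{\kappa_m}\le2K/\varepsilon$, which proves the second assertion.

In particular, boundedness is necessary for consistency. So is the absence of zeros, because $\Phi_\mu(t_0)=0$ implies $\norm{\dd(\cdot,m)-f_\chi}_1\ge|\Phi_\chi(t_0)|$. Conversely, assume both conditions. It suffices to show that $f\ast\kappa_m\to f$ for the dense set of $f\in L^1(\R)$ with compactly supported transform. Take $g\in L^1(\R)$ such that $\mathcal F\{g\}$ has compact support, takes values in $[0,1]$ and equals one on the support of $\mathcal F\{f\}$. Then,
\begin{align*}
f-f\ast\kappa_m=f\ast(g-g\ast\sym)^{\ast(m+1)}.
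\end{align*}
The spectral radius of an element of the algebra $L^1(\R)$ is the supremum norm of its transform. For $g-g\ast\sym$ it is less than one, so the right hand side tends to zero.
\end{proof}

Since $\Lambda_\nu(m)\ge|1-\Phi_\nu(t)|^{m+1}-1$, the Lebesgue constants grow exponentially unless
\begin{align}\label{eq:disc}
|1-\Phi_\nu(t)|\le1\qquad(t\in\R).
\end{align}
Under this condition we pass to Abel means. For $s>0$ and $r:=s/(1+s)$, define
\begin{align*}
u_s:=\Re\frac{s\Phi_\nu}{1+s\Phi_\nu},\qquad A_\nu(s):=(1-r)\sum_{m=0}^\infty r^{m+1}\Lambda_\nu(m),\qquad E_s:=\{t:s|\Phi_\nu(t)|>1\}.
\end{align*}

\begin{lemma}[properties of $u_s$]\label{lem:abel}
Assume (\ref{eq:disc}). Then $0\le u_s<1$, and $u_s$ has the same zeros as $\Phi_\nu$. It is even if $\nu\in\mathcal M(\R)$. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item If $A_\nu(s)<\infty$, then $u_s$ is the transform of a measure, and $\norm{u_s}_B\le A_\nu(s)$.
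\item $s\,\partial_su_s\ge u_s(1-u_s)$.
\item $|u_s-\ONE_{E_s}|\le\min\{s|\Phi_\nu|,(s|\Phi_\nu|)^{-1}\}$. In particular, $u_s\le\min\{1,s|\Phi_\nu|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the geometric series, $(1-r)\sum_mr^{m+1}\kappa_m$ has the transform $s\Phi_\nu/(1+s\Phi_\nu)$. Taking the real part does not increase the norm, which gives (1). For real $\nu$, evenness follows from $\Phi_\nu(-t)=\overline{\Phi_\nu(t)}$. The other claims are trivial at the zeros of $\Phi_\nu$. Elsewhere, put $\rho:=s|\Phi_\nu|$ and $c:=\Re\Phi_\nu/|\Phi_\nu|$. By (\ref{eq:disc}), $0\le c\le1$. We compute $u_s=(\rho^2+c\rho)/(1+2c\rho+\rho^2)\in(0,1)$ and
\begin{align*}
\frac{u_s}{1-u_s}=\rho\,\frac{\rho+c}{1+c\rho},\qquad s\,\partial_s\log\frac{u_s}{1-u_s}=1+\frac{\rho(1-c^2)}{(\rho+c)(1+c\rho)}\ge1.
\end{align*}
The last inequality is (2). It also shows that $u_s/(1-u_s)$, which equals one at $\rho=1$, is at most $\rho$ for $\rho\le1$ and at least $\rho$ for $\rho\ge1$. This gives (3).
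\end{proof}

\section{A necessary condition for bounded Lebesgue constants}\label{sec:bmo}

By Lemma \ref{lem:abel}, $u_s$ is a blurred indicator of the level set $E_s$. A function of small norm cannot pass abruptly from zero to one, so the blurred zone must be large at every level. On the other hand, a fixed $t$ lies in this zone only while $\log s$ runs through an interval of bounded length. The next theorem results from these two facts.

\begin{theorem}[bounded powers and mean oscillation]\label{thm:bmo}
Let $\nu\in\mathcal M(\C)$ be non-zero, with $M:=\sup_m\Lambda_\nu(m)<\infty$. Then $\log|\Phi_\nu|$ is locally integrable, and
\begin{align*}
\big\lVert\log|\Phi_\nu|\big\rVert_*\le8\pi^2e^{\pi M}.
\end{align*}
\end{theorem}

With $\nu=\delta_0-\sigma$, it follows that $\log|1-\Phi_\sigma|$ has bounded mean oscillation whenever $\sigma\ne\delta_0$ and $\sup_n\norm{\sigma^{\ast n}}<\infty$. Example \ref{ex:bmo} below shows that the bound has to be exponential in $M$.

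\begin{proof}
Condition (\ref{eq:disc}) holds, and $\norm{u_s}_B\le M$ for all $s>0$. Fix $z$ with $\Im z>0$, and let $G$ be the function (\ref{eq:G}) associated with $u_s$. Then $\Re G(z)=P_z[u_s]\in[0,1]$. The Poisson formula for $\Re\sin(\pi G)$, together with (\ref{eq:sin}), gives
\begin{align}\label{eq:pois}
\sin(\pi P_z[u_s])\le\Re\sin(\pi G(z))\le\cosh(\pi M)\,P_z[\sin(\pi u_s)].
\end{align}
Put $p(s):=P_z(E_s)$ and $d(s):=P_z[\,|u_s-\ONE_{E_s}|\,]$. We have $|P_z[u_s]-p(s)|\le d(s)$ and $P_z[\sin(\pi u_s)]\le\pi d(s)$. Hence, by (\ref{eq:elem}) and (\ref{eq:pois}),
\begin{align*}
p(s)(1-p(s))\le\pi^{-1}\sin(\pi p(s))\le(1+\cosh(\pi M))\,d(s).
\end{align*}
Lemma \ref{lem:abel} (3) and Tonelli's theorem show that $\int_0^\infty d(s)\,ds/s\le2$. Therefore,
\begin{align}\label{eq:levels}
\int_0^\infty p(s)(1-p(s))\frac{ds}s\le4e^{\pi M}.
\end{align}
As $s\to\infty$, $p(s)$ tends to $P_z(\{\Phi_\nu\ne0\})>0$. By (\ref{eq:levels}), this limit equals one. So $g:=\log|\Phi_\nu|$ is finite almost everywhere. At points where it is finite,
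\begin{align*}
|g(t)-g(t')|=\int_0^\infty|\ONE_{E_s}(t)-\ONE_{E_s}(t')|\frac{ds}s.
\end{align*}
Thus (\ref{eq:levels}) states that $\iint|g(t)-g(t')|P_z(dt)P_z(dt')\le8e^{\pi M}$. In particular, $g$ is locally integrable. For $I=[x-y,x+y]$ choose $z=x+iy$. The density of $P_z$ is at least $(\pi|I|)^{-1}$ on $I$, whence
\begin{align*}
\frac1{|I|}\int_I|g(t)-g_I|\,dt\le\frac1{|I|^2}\int_I\int_I|g(t)-g(t')|\,dt\,dt'\le8\pi^2e^{\pi M}.
\end{align*}
This is the asserted bound.
\end{proof}

\begin{corollary}[errors for which every factor fails]\label{cor:fail}
Let $\mu$ be a probability measure. Suppose that there is $\eta\in\mathcal M(\C)$ such that $\mu\ast\eta$ is non-zero and has bounded Lebesgue constants. Then,
\begin{align}\label{eq:mean}
\frac1T\int_0^T\log\frac1{|\Phi_\mu(t)|}\,dt=\LO(\log T)\qquad(T\to\infty).
\end{align}
In particular, if $\Phi_\mu(t)=\LO(|t|^{-\beta})$ for every $\beta>0$, then every symmetrization of $\mu$ has unbounded Lebesgue constants, and none is $L^1$-consistent.
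\end{corollary}

The corollary covers all non-degenerate stable errors and all errors with a Schwartz density.

\begin{proof}
For $g:=\log|\Phi_{\mu\ast\eta}|$, we have $|g_{[0,2T]}-g_{[0,T]}|\le2\norm g_*$. By iteration, $g_{[0,T]}=\LO(\log T)$. Now (\ref{eq:mean}) follows from $0\le-\log|\Phi_\mu|\le\log\norm\eta-g$. If $\Phi_\mu(t)=\LO(|t|^{-\beta})$, the left hand side of (\ref{eq:mean}) is at least $\beta\log T-\LO(1)$. This cannot hold for every $\beta$.
\end{proof}

\section{Lower bounds for arbitrary symmetrizations}\label{sec:low}

We turn to the size of the Lebesgue constants, in the following setting. It includes all symmetrizations, and also the choice $\eta=\delta_0$.

\begin{assumption}\label{ass}
$\mu$ is a probability measure, $\eta\in\mathcal M(\R)$, and $\nu:=\mu\ast\eta\ne0$.
\end{assumption}

The exponent $\pi$ in Theorem \ref{thm:bmo} comes from the estimate $|\tilde u|\le\norm u_B$. To reach the constant $4/\pi^2$, we must gain a factor $\pi/4$ in it. For even $u$, this is possible near the outer edge of the set where $u$ is large. That edge need not be well defined, and we locate it by means of a high moment. The first step is a counterpart of (\ref{eq:pois}) for moments. It is a variant of the exponential transformation in Markov's moment problem \cite{KN}.

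\begin{lemma}[moment inequality]\label{lem:mom}
Let $u=\Phi_\kappa$ be even, with $0\le u\le1$. If $N\in\N$ is even and $\Mo_u(N)<\infty$, then
\begin{align*}
\pi\Mo_u(N)\le\int t^N\sin(\pi u(t))\cosh(\pi\tilde u(t))\,dt.
\end{align*}
\end{lemma}

\begin{proof}
The measure $\kappa$ is real and symmetric. Hence $\tilde u$ is odd, and $G$ is real on the imaginary axis. The function $w:=\sin(\pi u)\cosh(\pi\tilde u)$ is even, non-negative and bounded by a multiple of $u$. For $v\in\{u,w\}$, put $S_v(z):=\int v(t)(z-t)^{-1}dt$. The analytic function $i\pi^{-1}S_v(z)$ has real part $P_z[v]$ and is real on the imaginary axis. These two properties determine it. In view of (\ref{eq:sin}), we obtain $\pi G=iS_u$ and $\pi\sin(\pi G)=iS_w$, that is,
\begin{align}\label{eq:sinh}
S_w=\pi\sinh(S_u).
\end{align}
Along $z=iy$, as $y\to\infty$, dominated convergence gives
\begin{align*}
S_v(z)-\sum_{k=0}^N\frac{\Mo_v(k)}{z^{k+1}}=\frac1{z^{N+1}}\int\frac t{z-t}\,t^Nv(t)\,dt=o(y^{-N-1}).
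\end{align*}
All $\Mo_u(k)$ are non-negative, since the odd ones vanish. All Taylor coefficients of $\sinh$ are non-negative, and the linear one equals one. Comparing the coefficients of $z^{-N-1}$ in (\ref{eq:sinh}), we find $\Mo_w(N)\ge\pi\Mo_u(N)$.
\end{proof}

\begin{lemma}[size of the blurred zone]\label{lem:zone}
In the situation of Lemma \ref{lem:mom}, suppose that $\norm u_B\le A$ and $N\ge15A+4$. Then, with $C_0:=4e^{3\pi}$,
\begin{align*}
\Mo_u(N)\le C_0\,e^{\pi^2A/4}\int t^Nu(t)(1-u(t))\,dt.
\end{align*}
\end{lemma}

\begin{proof}
In this proof, $k$ runs through odd positive integers. For $0<r<1$ and real $y$, the Abel means of the square wave satisfy
\begin{align*}
\Big|\sum_{k\ge1}\frac{r^k\sin(ky)}k\Big|=\frac12\Big|\arg\frac{1+re^{iy}}{1-re^{iy}}\Big|\le\frac\pi4.
\end{align*}
We have $\tilde u(t)=\int\sin(t|x|)\kappa(dx)$. Put $y=t|x|$, integrate the series with respect to $\kappa$, isolate its first term and let $r\uparrow1$. This gives
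\begin{align}\label{eq:square}
|\tilde u(t)|\le\frac\pi4A+Q(t),\qquad\text{where}\quad Q(t):=\sum_{k\ge3}\frac{|\tilde u(kt)|}k.
\end{align}

We show that the symmetric set $Z:=\{Q>3\}$ is small. Given $T>0$, split $u=v_1+v_2$ with $v_1:=u\ONE_{[-5T/2,5T/2]}$. Then $\tilde u=Hv_1+Hv_2$ almost everywhere. For $t\ge T$,
\begin{align*}
\sum_{k\ge3}\frac{|Hv_1(kt)|}k\le\frac5\pi\sum_{k\ge3}\frac1{k(k-5/2)}\le\frac5\pi\Big(\frac23+\sum_{k\ge5}\frac2{k^2}\Big)<2.
\end{align*}
The corresponding sum for $v_2$ has $L^2$-norm at most $\sum_{k\ge3}k^{-3/2}\norm{v_2}_2\le\norm{v_2}_2$. It exceeds one almost everywhere on $Z\cap[T,2T]$. By Chebyshev's inequality,
\begin{align*}
|Z\cap[T,2T]|\le\norm{v_2}_2^2\le\int_{|y|>5T/2}u(y)\,dy.
\end{align*}
Summation over $T=2^{j-1}$, $j\in\Z$, yields
\begin{align}\label{eq:bad}
\int_Zt^Ndt\le2\int u(y)\sum_{j:\,2^j<4|y|/5}2^{jN}\,dy\le4\Big(\frac45\Big)^N\Mo_u(N).
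\end{align}

Now apply Lemma \ref{lem:mom}. Outside $Z$ we use (\ref{eq:elem}) and (\ref{eq:square}). On $Z$ we use $|\tilde u|\le A$ and (\ref{eq:bad}). The result is
\begin{align*}
\pi\Mo_u(N)\le C_0\,e^{\pi^2A/4}\int t^Nu(1-u)\,dt+4\Big(\frac45\Big)^Ne^{\pi A}\Mo_u(N).
\end{align*}
Since $(5/4)^{15}>e^\pi$, the last coefficient is at most $4(4/5)^4<\pi-1$, and the claim follows.
\end{proof}

Applied to the functions $u_s$, the lemma forces the level sets to expand at a definite speed.

\begin{lemma}[growth of the moments]\label{lem:growth}
Let $\nu\in\mathcal M(\R)$ be non-zero and satisfy (\ref{eq:disc}). Suppose that $A_\nu(s)\le A$ for $0<s_0\le s\le s_1$. Let $N$ be the even integer with $15A+4\le N<15A+6$, and assume that $t^N\Phi_\nu(t)$ is integrable. Then $J(s):=\Mo_{u_s}(N)$ is finite and positive, and
\begin{align*}
\log\frac{J(s_1)}{J(s_0)}\ge\theta\log\frac{s_1}{s_0},\qquad\text{where}\quad\theta:=C_0^{-1}e^{-\pi^2A/4}.
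\end{align*}
\end{lemma}

\begin{proof}
Lemma \ref{lem:abel} shows that $0<J<\infty$ and $\partial_su_s\ge0$. By Tonelli's theorem, $J$ is locally absolutely continuous, with $J'(s)=\int t^N\partial_su_s\,dt$ almost everywhere. Lemma \ref{lem:abel} (2) and Lemma \ref{lem:zone} give $sJ'(s)\ge\theta J(s)$ almost everywhere on $[s_0,s_1]$. It remains to integrate.
\end{proof}

The decay of $\Phi_\mu$ limits this expansion, whatever $\eta$ may be. This leads to the two main bounds.

\begin{theorem}[lower bound for ordinary smooth errors]\label{thm:ord}
Under Assumption \ref{ass}, if $\Phi_\mu(t)=\LO(|t|^{-\beta})$ for some $\beta\ge3$, then
\begin{align*}
\limsup_{m\to\infty}\Lambda_\nu(m)\ge\frac4{\pi^2}(\log\beta-\log\log\beta)-C.
\end{align*}
\end{theorem}

Notice that $C$ depends on none of $\mu$, $\eta$ and $\beta$.

\begin{proof}
We may assume that the upper limit $\Lambda$ is finite, so that (\ref{eq:disc}) holds. Fix $A>\Lambda$. Then $A_\nu(s)\le A$ for all large $s$. Take $N$ and $\theta$ as in Lemma \ref{lem:growth}, and $K$ with $|\Phi_\nu(t)|\le K|t|^{-\beta}$. If $\beta>N+1$, the lemma applies, and
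\begin{align*}
J(s)\le\int t^N\min\{1,sK|t|^{-\beta}\}\,dt=\LO\big(s^{(N+1)/\beta}\big).
\end{align*}
Letting $s_1\to\infty$, we find $\theta\le(N+1)/\beta$. If $\beta\le N+1$, the same inequality holds because $\theta\le1$. As $A\downarrow\Lambda$, we arrive at
\begin{align*}
\beta\le C_0(15\Lambda+7)\,e^{\pi^2\Lambda/4}.
\end{align*}
Either $\Lambda\ge\log\beta$, or $15\Lambda+7\le22\log\beta$. The claim follows in both cases.
\end{proof}

\begin{theorem}[lower bound for supersmooth errors]\label{thm:super}
Under Assumption \ref{ass}, if $\Phi_\mu(t)=\LO(e^{-c|t|^\alpha})$ for some $c,\alpha>0$, then, as $m\to\infty$,
\begin{align*}
\max_{k\le m}\Lambda_\nu(k)\ge\frac4{\pi^2}(\log\log m-2\log\log\log m)-\LO(1).
\end{align*}
The implied constant may depend on $\mu$ and $\eta$.
\end{theorem}

\begin{proof}
We may again assume (\ref{eq:disc}). Let $m$ be large, and denote the maximum by $M$. Only the case $M\le\log\log m$ needs a proof.

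We first bound the Abel means. For $k>m$, the number $k+1$ is a sum of at most $2k/m$ positive integers not exceeding $m$. By submultiplicativity,
\begin{align*}
\Lambda_\nu(k)\le1+(1+M)^{2k/m}\le2e^{k/(4\sqrt m)}.
\end{align*}
For $1\le s\le\sqrt m$, we have $s/(1+s)\le e^{-1/(2\sqrt m)}$. Consequently,
\begin{align*}
A_\nu(s)\le M+2\sum_{k>m}e^{-k/(4\sqrt m)}\le M+1.
\end{align*}
So Lemma \ref{lem:growth} applies with $A=M+1$, $s_0=1$ and $s_1=\sqrt m$. Here $N=\LO(\log\log m)$.

The function $u_1$ is bounded away from zero on some compact interval in $(0,\infty)$, which does not depend on $m$. Thus $\log J(1)\ge-\LO(N)$. From $u_s\le(s|\Phi_\nu|)^{1/\log m}$, we get
\begin{align*}
J(\sqrt m)\le\LO(1)\int t^Ne^{-c|t|^\alpha/\log m}\,dt=\LO(1)\,\Gamma\Big(\frac{N+1}\alpha\Big)\Big(\frac{\log m}c\Big)^{(N+1)/\alpha}.
\end{align*}
Hence $\log J(\sqrt m)-\log J(1)\le\LO((\log\log m)^2)$. Lemma \ref{lem:growth} now shows that
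\begin{align*}
e^{-\pi^2M/4}\log m=\LO\big((\log\log m)^2\big),
\end{align*}
and taking logarithms completes the proof.
\end{proof}

\section{Construction of optimal symmetrizations}\label{sec:up}

The freedom in $\eta$ can also be turned to advantage. Under mild conditions, it permits us to replace $\Phi_\mu$ by an explicit monotone function. This shows that the bounds of \S\ref{sec:low} are sharp to leading order.

\begin{theorem}[matching upper bounds]\label{thm:up}
Let $\mu$ be a probability measure with finite variance.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $|\Phi_\mu(t)|\ge c(1+|t|)^{-\beta}$ on $\R$, for some $c,\beta>0$. Then, for large $L$, there is a symmetrization with $\Phi_\sym(t)=(1+L|t|)^{-3\beta-4}$. It is $L^1$-consistent, and
\begin{align*}
\sup_m\Lambda_\sym(m)\le\frac4{\pi^2}\log(\beta+2)+C.
\end{align*}
\item Suppose that $|\Phi_\mu(t)|\ge c\,e^{-K|t|^\alpha}$ on $\R$, for some $c,K,\alpha>0$. Then there is a symmetrization with
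\begin{align}\label{eq:loglog}
\Lambda_\sym(m)=\frac4{\pi^2}\log\log m+\LO(1)\qquad(m\to\infty).
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
A translation can be absorbed in $\eta$, so we assume that $\mu$ has mean zero. Then $\Phi_\mu'(0)=0$, and the first two derivatives of $1/\Phi_\mu$ are continuous and bounded by a multiple of $|\Phi_\mu|^{-3}$.

For (1), apply Lemma \ref{lem:pd} with $q=1/\Phi_\mu$, $b=3\beta$ and $\gamma=3\beta+4$. It shows that $(1+L|t|)^{-\gamma}/\Phi_\mu(t)$ is the c.f. of a probability measure $\eta$. The bound follows from Lemma \ref{lem:mono} (1), and consistency from Lemma \ref{lem:cons}.

For (2), choose an even integer $j>\alpha$, and apply Lemma \ref{lem:pd} with $q(t)=e^{-t^j}/\Phi_\mu(t)$ and $b=0$. We obtain a symmetrization with $\Phi_\sym(t)=e^{-L|t|-t^j}$, to which Lemma \ref{lem:mono} (2) applies.
\end{proof}

\begin{example}
Let $\mu$ be a non-degenerate stable distribution with index $\alpha\in[1,2]$, such as a Cauchy or a Gauss distribution. Convolution with the conjugate gives $\Phi_\sym(t)=e^{-c|t|^\alpha}$, and so does centering if $\mu$ is symmetric about a point. By Lemma \ref{lem:mono} (2), these obvious choices satisfy (\ref{eq:loglog}). By Theorem \ref{thm:super}, no other factor lowers $\max_{k\le m}\Lambda_\sym(k)$ by more than $\LO(\log\log\log m)$.
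\end{example}

\begin{example}
For the gamma distribution with shape $\beta\ge3$ and unit scale, $|\Phi_\mu(t)|=(1+t^2)^{-\beta/2}$. Theorems \ref{thm:ord} and \ref{thm:up} yield
\begin{align*}
\inf_\sym\,\sup_m\Lambda_\sym(m)=\frac4{\pi^2}\log\beta+\LO(\log\log\beta)\qquad(\beta\to\infty),
\end{align*}
where the infimum runs over all symmetrizations.
\end{example}

\begin{example}\label{ex:bmo}
For $\Phi_\nu(t)=(1+|t|)^{-\gamma}$ with $\gamma\ge2$, the mean oscillation $\norm{\log\Phi_\nu}_*$ is a fixed positive multiple of $\gamma$. By Lemma \ref{lem:mono} (1), it is at least $C^{-1}e^{\pi^2M/4}$, where $M=\sup_m\Lambda_\nu(m)$. As $\gamma\to\infty$, we see that the exponent $\pi$ in Theorem \ref{thm:bmo} cannot be replaced by a number below $\pi^2/4$.
\end{example}

\subsection{Test for the existence of a consistent symmetrization}

For two classes of errors, the sufficient condition of Theorem \ref{thm:up} (1) is also necessary. The first consists of all infinitely divisible distributions. By the L\'evy--Khintchine formula \cite{Sato}, these satisfy
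\begin{align}\label{eq:LK}
\log\frac1{|\Phi_\mu(t)|}=\frac{at^2}2+\int(1-\cos(tx))\,\Pi(dx),
\end{align}
where $a\ge0$ is the variance of the Gaussian part and $\Pi$ is the L\'evy measure. The next lemma lets us dispense with moments in this class.

\begin{lemma}[small perturbations]\label{lem:pert}
For each $\gamma\ge2$ there is $\varepsilon_\gamma>0$ with the following property. If $L>0$, $\norm{\delta_0-\zeta}\le\varepsilon_\gamma$ and $\Phi_\nu(t)=(1+L|t|)^{-\gamma}\Phi_\zeta(t)$, then $\sup_m\Lambda_\nu(m)<\infty$.
\end{lemma}

\begin{proof}
By dilation, we may take $L=1$. Put $\Psi(t):=(1+|t|)^{-\gamma}$ and $b_n:=n\Psi(1-\Psi)^{n-1}$, for $n\in\N$. With $T:=n^{1/\gamma}$ and $x:=n\Psi(t)=(T/(1+|t|))^\gamma$, we have
\begin{align*}
|b_n(t)|\le xe^{1-x}\qquad\text{and}\qquad T|b_n'(t)|\le\gamma x^{1/\gamma}(x+x^2)e^{2-x}\qquad(t\ne0).
\end{align*}
Both bounds are at most $\min\{1,x\}$ times a constant that depends only on $\gamma$. Hence $b_n(T\,\cdot)$ and its derivative are bounded in $L^2(\R)$, uniformly in $n$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $K:=\sup_n\norm{b_n}_B$ is finite.

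For $1\le k\le n$, write $n=n_1+\dots+n_k$ with integers $n_i\ge n/(2k)$. Then $\Psi^k(1-\Psi)^{n-k}=\prod_i(b_{n_i}/n_i)$ has norm at most $(2Kk/n)^k$. Now expand
\begin{align*}
(1-\Psi\Phi_\zeta)^n=\sum_{k=0}^n\binom nk\Psi^k(1-\Psi)^{n-k}(1-\Phi_\zeta)^k.
\end{align*}
Since $\binom nk\le(en/k)^k$, the term with index $k\ge1$ has norm at most $(2eK\varepsilon_\gamma)^k$. The term with $k=0$ is bounded by Lemma \ref{lem:mono} (1). So $\varepsilon_\gamma:=(4eK)^{-1}$ has the required property.
\end{proof}

\begin{theorem}[criterion for $L^1$-consistency]\label{thm:crit}
Suppose either that $\mu$ is infinitely divisible, or that $\mu$ has finite variance and $|\Phi_\mu(t)|$ is non-increasing for large $t$. Then the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item $\mu$ has an $L^1$-consistent symmetrization.
\item There are $c,\beta>0$ with $|\Phi_\mu(t)|\ge c(1+|t|)^{-\beta}$ for all $t\in\R$.
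\end{enumerate}
In the infinitely divisible case, they are also equivalent to:
\begin{enumerate}[label=(\arabic*),start=3]
\item $a=0$, and $\Pi(\{|x|>\varepsilon\})=\LO(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

Thus, among infinitely divisible errors, the small jumps of a gamma distribution have exactly the highest admissible order of intensity.

\begin{proof}
Write $\psi:=-\log|\Phi_\mu|\ge0$. If (1) holds, then Lemma \ref{lem:cons} and Corollary \ref{cor:fail} show that $\psi$ is finite and continuous, and that (\ref{eq:mean}) holds. In the monotone case, $\psi(T)\le T^{-1}\int_T^{2T}\psi=\LO(\log T)$ for large $T$, which gives (2). The converse is Theorem \ref{thm:up} (1).

Now let $\mu$ be infinitely divisible. By (\ref{eq:LK}),
\begin{align*}
\frac1T\int_0^T\psi(t)\,dt=\frac{aT^2}6+\int\Big(1-\frac{\sin(Tx)}{Tx}\Big)\Pi(dx)\ge\frac{aT^2}6+\frac12\Pi(\{|x|>2/T\}).
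\end{align*}
So (1) implies (3), by (\ref{eq:mean}). If (3) holds, then, as $t\to\infty$,
\begin{align*}
\psi(t)\le2\int\min\{1,t^2x^2\}\,\Pi(dx)=4\int_0^1y\,\Pi(\{|x|>y/t\})\,dy=\LO(\log t).
\end{align*}
As $\psi$ is even and continuous, (2) follows.

Finally, assume (2), and put $\gamma:=3\beta+4$. Choose $x_0$ so large that $\lambda:=\Pi(\{|x|>x_0\})\le\varepsilon_\gamma/4$. Factorize $\mu=\mu_1\ast\mu_2$, where $\mu_2$ is the compound Poisson distribution whose L\'evy measure is the restriction of $\Pi$ to $\{|x|>x_0\}$. The L\'evy measure of $\mu_1$ has bounded support, so $\mu_1$ has finite variance. Also, $|\Phi_{\mu_1}|\ge|\Phi_\mu|$. Theorem \ref{thm:up} (1) provides a symmetrization of $\mu_1$ with c.f. $(1+L|t|)^{-\gamma}$. The convolution $\zeta$ of $\mu_2$ with its conjugate has a positive c.f. and mass at least $e^{-2\lambda}$ at the origin. Hence $\norm{\delta_0-\zeta}\le4\lambda\le\varepsilon_\gamma$. The product $(1+L|t|)^{-\gamma}\Phi_\zeta(t)$ is the c.f. of a symmetrization of $\mu$, and this is $L^1$-consistent by Lemmas \ref{lem:pert} and \ref{lem:cons}.
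\end{proof}

\section{Conclusion}\label{sec:concl}

The convergence results of \cite{Kaiser} for densities extend to all targets, in the sense of $L^1(\R)$ and with a suitable factor, if the error has finite variance and its c.f. is bounded below in modulus by a negative power. No factor gives such an extension if the c.f. decays faster than every power. For errors with finite variance and two-sided bounds of ordinary smooth or supersmooth type, we have found the least possible size of the Lebesgue constants, including its leading coefficient.

Several points remain open. Our lower and upper bounds differ by terms of order $\log\log\beta$ and $\log\log\log m$. Theorem \ref{thm:super} concerns the running maximum, and it does not exclude a better behaviour along a sparse sequence of truncation indices. The best exponent in Theorem \ref{thm:bmo} is only known to lie between $\pi^2/4$ and $\pi$. Lastly, outside the two classes of Theorem \ref{thm:crit}, there is a gap between the averaged condition (\ref{eq:mean}) and the hypotheses of Theorem \ref{thm:up} (1).

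\appendix

\section{Lebesgue constants for monotone characteristic functions}

The following computation reduces two families of examples to Fej\'er's classical estimate (compare Ch.~II, \S12 in \cite{Zygmund})
\begin{align}\label{eq:fejer}
\Big|\frac2\pi\int_0^Y\frac{|\sin y|}y\,dy-\frac4{\pi^2}\log(1+Y)\Big|\le C\qquad(Y\ge0).
\end{align}

\begin{lemma}\label{lem:mono}
Let $\nu$ be a probability measure with $\Phi_\nu(t)=e^{-\omega(|t|)}$.
\begin{enumerate}[label=(\arabic*)]
\item If $\omega(t)=\gamma\log(1+Lt)$, with $\gamma\ge2$ and $L>0$, then $\sup_m\Lambda_\nu(m)\le\frac4{\pi^2}\log\gamma+C$.
\item If $\omega$ is convex and continuously differentiable, with $0<t\omega'(t)\le K\omega(t)$ for $t>0$, then $\Lambda_\nu(m)=\frac4{\pi^2}\log\log m+\LO(1)$, as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the inverse function of $\omega$, and put $n:=m+1$, $v_0:=\log n$ and $R:=\tau(v_0)$. Suppose for the moment that $h>0$ and $D\ge1$ satisfy
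\begin{align}\label{eq:tau}
|\tau(v)-R|\le Dh\,e^{|v-v_0|/2}\qquad\text{and}\qquad\tau'(v)\ge D^{-1}h\,e^{-|v-v_0|}\qquad(v>0).
\end{align}
The function $U:=1-(1-\Phi_\nu)^n$ decreases from one to zero on $[0,\infty)$, so $p:=-U'$ is a probability density there. With $y:=e^{v_0-v}$,
\begin{align*}
p(\tau(v))\tau'(v)=ne^{-v}(1-e^{-v})^{n-1}\le ye^{1-y}\le3e^{-|v-v_0|}.
\end{align*}
By (\ref{eq:tau}), $p\le3D/h$ and $\int_0^\infty|t-R|p(t)dt\le12Dh$. In particular, $U$ is integrable. Fourier inversion and integration by parts show that $\kappa_m$ has the density
\begin{align*}
f_m(x)=\frac1{\pi x}\int_0^\infty\sin(tx)p(t)\,dt.
\end{align*}
It differs from $\sin(Rx)/(\pi x)$ by at most $12Dh/\pi$. We use this for $|x|\le1/h$. On the remaining range, the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{align*}
\int_{|x|>1/h}|f_m(x)|\,dx\le\frac1\pi(2h)^{1/2}\Big(\frac{6\pi D}h\Big)^{1/2}\le2D.
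\end{align*}
Together with (\ref{eq:fejer}), we obtain
\begin{align*}
\Big|\Lambda_\nu(m)-\frac4{\pi^2}\log\Big(1+\frac Rh\Big)\Big|\le CD.
\end{align*}

It remains to choose $h$ and $D$. In case (1), $\tau(v)=(e^{v/\gamma}-1)/L$. With $h:=\tau'(v_0)$, we have $\tau'(v)=he^{(v-v_0)/\gamma}$. So (\ref{eq:tau}) holds with $D=2$, and $R/h\le\gamma$.

In case (2), let $m\ge2$, so that $v_0\ge1$, and put $h:=R/v_0$. Since $\tau$ is concave and increasing, with $\tau(0)=0$, we have $|\tau(v)-R|\le h|v-v_0|$ and
\begin{align*}
\tau'(v)\ge\frac{\tau(v)}{Kv}\ge\frac hK\min\Big\{1,\frac{v_0}v\Big\}\ge\frac hK\,e^{-|v-v_0|}.
\end{align*}
So (\ref{eq:tau}) holds with $D=\max\{1,K\}$, and $R/h=\log(m+1)$.
\end{proof}

\section{A criterion for characteristic functions}

The factors in \S\ref{sec:up} are perturbations of widely spread Cauchy mixtures, whose heavy tails preserve positivity.

\begin{lemma}\label{lem:pd}
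Let $q:\R\to\C$ be twice continuously differentiable, with $q(-t)=\overline{q(t)}$, $q(0)=1$, $q'(0)=0$ and $q''(t)=\LO((1+|t|)^b)$ for some $b\ge0$. Let $\Psi(t)$ be either $e^{-|t|}$, or $(1+|t|)^{-\gamma}$ with $\gamma>b+3$. Then $q(t)\Psi(Lt)$ is a c.f. for all sufficiently large $L$.
\end{lemma}

\begin{proof}
We have $\Psi(t)=\int_0^\infty e^{-y|t|}\varrho(dy)$, where $\varrho$ is $\delta_1$ or the gamma distribution with shape $\gamma$. So $\Psi$ is the c.f. of a mixture of Cauchy distributions, whose density is at least $c/(1+x^2)$ for some $c>0$.

By dilation, it suffices to consider $q(t/L)\Psi(t)=\Psi(t)+g_L(t)$, where $g_L(t):=(q(t/L)-1)\Psi(t)$. For $L\ge1$, Taylor's formula shows that $q(t/L)-1$ and its first two derivatives are $\LO(L^{-2}(1+|t|)^{b+2})$. Away from the origin, $|\Psi'|$ and $|\Psi''|$ are bounded by a multiple of $\Psi$. Moreover, $g_L'$ is continuous at the origin, because $q(0)=1$. Hence $g_L$ and $g_L'$ are absolutely continuous, and
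\begin{align*}
\norm{g_L}_1+\norm{g_L'}_1+\norm{g_L''}_1=\LO(L^{-2}).
\end{align*}
The inverse Fourier transform of $g_L$ is real. After two integrations by parts, it is seen to be $\LO(L^{-2}(1+x^2)^{-1})$, uniformly in $x$. For large $L$, the inverse transform of $\Psi+g_L$ is therefore non-negative and integrable. Its integral is $\Psi(0)+g_L(0)=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Kaiser} H. Kaiser, Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742 (2025).

\bibitem{vanCittert} P. H. van Cittert, Zum Einflu{\ss} der Spaltbreite auf die Intensit\"atsverteilung in Spektrallinien II. \emph{Z. Physik} \textbf{69}, 298--308 (1931).

\bibitem{Landweber} L. Landweber, An iteration formula for Fredholm integral equations of the first kind. \emph{Amer. J. Math.} \textbf{73}, 615--624 (1951).

\bibitem{Fan} J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} \textbf{19}, 1257--1272 (1991).

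\bibitem{Devroye} L. Devroye, Consistent deconvolution in density estimation. \emph{Canad. J. Statist.} \textbf{17}, 235--239 (1989).

\bibitem{BH} A. Beurling and H. Helson, Fourier--Stieltjes transforms with bounded powers. \emph{Math. Scand.} \textbf{1}, 120--126 (1953).

\bibitem{Schreiber} B. M. Schreiber, Measures with bounded convolution powers. \emph{Trans. Amer. Math. Soc.} \textbf{151}, 405--431 (1970).

\bibitem{Konyagin} S. V. Konyagin, On the Littlewood problem. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{45}, 243--265 (1981).

\bibitem{MPS} O. C. McGehee, L. Pigno and B. Smith, Hardy's inequality and the $L^1$ norm of exponential sums. \emph{Ann. of Math.} \textbf{113}, 613--618 (1981).

\bibitem{BG} T. F. Bloom and B. Green, Remarks on the inverse Littlewood conjecture. arXiv:2602.16482 (2026).

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd edn. Cambridge University Press (1959).

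\bibitem{SW} E. M. Stein and G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications. \emph{J. Math. Mech.} \textbf{8}, 263--284 (1959).

\bibitem{KN} M. G. Krein and A. A. Nudel'man, \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society (1977).

\bibitem{JN} F. John and L. Nirenberg, On functions of bounded mean oscillation. \emph{Comm. Pure Appl. Math.} \textbf{14}, 415--426 (1961).

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press (1999).

\end{thebibliography}

\end{document}
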